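# ON THE DENSITY OF PROPER EFFICIENT POINTS WITHOUT LOCAL CONVEXITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Arrow–Barankin–Blackwell density theorem, for compact sets and closed convex cones with a base, in spaces that need not be locally convex. A density theorem holds in every Hausdorff topological vector space if trade-offs are measured by F-seminorms. In a quasi-Banach space it holds for a prescribed gauge $\omega$ if and only if every series $\sum v_n$ with $\sum\omega(v_n)<\infty$ converges. In particular, it holds with exponent $p\le 1$ if and only if the space is $p$-convex. The classical form of the theorem characterizes local convexity among metrizable spaces. As an application, we prove a density theorem for all closed bounded convex subsets of $L^p$, $0<p<1$, with the natural order; its exponent is optimal in $L^p[0,1]$.

*2020 Mathematics Subject Classification.* Primary 90C29; Secondary 46A16, 46A40.

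*Key words and phrases.* Proper efficient point, density, base of a cone, F-space, quasi-Banach space.

In [1], Fu proved that in a locally convex space ordered by a closed convex cone with a base, every efficient point of a compact set is a limit of proper efficient points. He deduced a general form of the theorem of Arrow, Barankin, and Blackwell [2]. His method enlarges the cone by convex neighbourhoods of the origin, and his paper closes with a remark on the obstacles met in general topological vector spaces. Two questions arise. Is local convexity necessary? What replaces the theorem when it is absent?

Theorem 1 below is a density theorem for compact sets and closed cones with a base in an arbitrary Hausdorff topological vector space. It uses no linear functional. Theorem 2, the main result, determines exactly which bounds on trade-offs can appear in such a theorem in a given quasi-Banach space. Theorem 3 shows that a metrizable space satisfying Fu's theorems must be locally convex. Theorem 4 is an application to $L^p$, $0<p<1$, in which compactness is not needed.

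We begin with the notation.

Throughout, $X$ is a real Hausdorff topological vector space and $X^*$ is its dual. An *F-space* is a complete metrizable space, and a *quasi-Banach space* is a complete locally bounded one. A *gauge* is a function $\omega:X\to[0,\infty)$ such that
$$\omega(\lambda x)\le\omega(x)\quad(|\lambda|\le1),\qquad \omega(x)\to0\quad(x\to0).$$
An *F-seminorm* is a subadditive gauge; it is continuous.

We use two standard facts [6]. First, every vector topology has a *defining family* $\mathcal Q$ of F-seminorms, meaning that the sets $\{q<\varepsilon\}$, $q\in\mathcal Q$, $\varepsilon>0$, form a base of neighbourhoods of $0$. For a metrizable space one F-seminorm, an *F-norm*, suffices. Second, the topology of a quasi-Banach space is given by an *$r$-norm* for some $0<r\le1$, that is, by an absolutely homogeneous $\|\cdot\|$ whose $r$-th power is subadditive (Aoki–Rolewicz). The space is *$p$-convex* if one can take $r=p$.

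All cones are convex, and $\operatorname{cone}(S)=\{ts:t\ge0,\ s\in S\}$. As in [1], a *base* of a cone $C$ is a nonempty convex set $B$ with $0\notin\operatorname{cl}(B)$ and $C=\operatorname{cone}(B)$. Put $B^+=\bigcup_{s\ge1}sB$. This set is convex, $0\notin\operatorname{cl}(B^+)$, and
$$B^++C\subset B^+,\qquad tB^++t'B^+\subset(t+t')B^+\quad(t,t'\ge0).$$

The set of *efficient points* of $A\subset X$ is
$$E(A,C)=\{x\in A:(x-C)\cap A\subset x+C\}.$$
If $A$ is compact and $C$ is closed and pointed, Zorn's lemma shows that $y-C$ meets $E(A,C)$ for every $y\in A$. Let $C^\sharp$ be the set of $f\in X^*$ that are positive on $C\setminus\{0\}$. We shall meet three classical sets of proper efficient points $x\in A$.

- $x\in\operatorname{Ps}E(A,C)$ if $x$ minimizes some $f\in C^\sharp$ over $A$.
- $x\in\operatorname{Prop}E(A,C)$ if $x\in E(A,K)$ for a closed cone $K\ne X$ with $C\setminus\{0\}\subset\operatorname{int}(K)$ (Luc [3]).
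- $x\in\operatorname{Bo}E(A,C)$ if $\operatorname{cl}(\operatorname{cone}(A-x))\cap(-C)=\{0\}$ (Borwein [4]).

The third set contains the first. It also contains the second, because there $x-A$ misses $\operatorname{int}(K)$. Separating $\operatorname{int}(K)$ from $0$, we see that $\operatorname{Prop}E(A,C)$ is empty whenever $C^\sharp$ is empty.

Now let $\omega$ be a gauge and $B$ a base of $C$. We call $x\in A$ *$\omega$-proper* if there is $\delta>0$ such that
$$\omega(y-x+c)\ge\delta t\qquad\text{for all } y\in A,\ 0<t\le1,\ c\in tB^+. \tag{1}$$
Thus a gain of size $t$ must be paid for by a deviation whose gauge is at least $\delta t$. The set of these points is denoted by $P_\omega(A,B)$. Clearly $P_\omega(A,B)\subset E(A,C)$.

Suppose that $\omega$ is a seminorm bounded on $A$. Then (1) gives $\omega\ge\delta$ on $B$, and so, with a smaller $\delta$, (1) holds for all $t>0$. It then says that $x-A$ misses the open cone $\bigcup_{t>0}t(B+\{\omega<\delta\})$. This is Henig's proper efficiency with respect to $B$ (see [5]). For convex $A$, separation gives $x\in\operatorname{Ps}E(A,C)$.

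**Lemma 1.** *Let $q$ be an F-seminorm, $x_0\in A$ and $\delta>0$. Assume that $q(y-x_0+b)>2\delta$ for all $y\in A$ and $b\in B^+$. Then there are $x_1,x_2,\ldots\in A$, numbers $s_k\in[0,1]$ tending to $0$, and vectors $c_{k,m}\in C$ $(0\le k<m)$ such that*

(a) $q(x_m-x_k+c_{k,m})\le\delta s_k$;

(b) *$c_{k,m}\notin tB^+$ if $s_k<t\le1$;*

(c) *every cluster point of $(x_k)$ in $A$ is $q$-proper.*

*Proof.* A *move* from $z\in A$ is a triple $(y,t,c)$ with
$$y\in A,\qquad 0\le t\le1,\qquad c\in tB^+,\qquad q(y-z+c)\le\delta t.$$
The triple $(z,0,0)$ is a move. Given $x_k$, let $s_k$ be the supremum of $t$ over the moves from $x_k$, and choose a move $(x_{k+1},t_k,c_k)$ with $t_k\ge s_k/2$. Put $T_{k,m}=\sum_{k\le j<m}t_j$ and $c_{k,m}=\sum_{k\le j<m}c_j$. Then
$$c_{k,m}\in T_{k,m}B^+,\qquad q(x_m-x_k+c_{k,m})\le\delta T_{k,m}. \tag{2}$$

Suppose that $T_{0,m}\ge1$ for some $m$, and take the least such $m$. Then $T_{0,m}<2$ and $c_{0,m}\in B^+$, so (2) contradicts the assumption. Hence $\sum t_j\le1$, and $s_k\to0$.

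By (2), $(x_m,T_{k,m},c_{k,m})$ is a move from $x_k$. Thus $T_{k,m}\le s_k$, which gives (a). If (b) failed, $(x_m,t,c_{k,m})$ would be a move from $x_k$ with $t>s_k$.

Finally, let $x\in A$ be a cluster point, and suppose that $q(y-x+c)<\delta t$ with $y,t,c$ as in (1). Then $(y,t,c)$ is a move from $x_k$ for infinitely many $k$. This contradicts $s_k\to0$. ∎

**Theorem 1.** *Let $X$ be a Hausdorff topological vector space, $\mathcal Q$ any defining family of F-seminorms, and $C$ a closed cone with a base $B$. Then for every compact set $A\subset X$,*
$$E(A,C)\subset\operatorname{cl}\Big(\bigcup_{q\in\mathcal Q}P_q(A,B)\Big).$$

*Proof.* Let $x_0\in E(A,C)$, and let $W$ be a closed neighbourhood of $x_0$. The compact set $A\setminus\operatorname{int}(W)$ misses the closed set $x_0-C$. The compact set $x_0-A$ misses the closed set $\operatorname{cl}(B^+)\subset C\setminus\{0\}$. Hence there are $q\in\mathcal Q$ and $\delta>0$ such that, for $y\in A$ and $c\in C$,
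$$q(y-x_0+c)\le2\delta\quad\Longrightarrow\quad y\in W\ \text{ and }\ c\notin B^+.$$
Apply Lemma 1. By (a) with $k=0$, all $x_m$ lie in the compact set $A\cap W$. By (c), any cluster point is a $q$-proper point in $W$. ∎

With seminorms, Theorem 1 is the locally convex density theorem in Henig's form. We next show that in quasi-Banach spaces it accounts for every possible gauge. The counterexamples must be built inside an arbitrary space, about whose subspaces nothing is known, and this takes three lemmas. The first is a selection principle of Kalton and Shapiro [7]. We include a proof of the form that we need.

**Lemma 2.** *Let $(X,\tau)$ be an F-space and $\rho$ a weaker metrizable vector topology. Let $(y_k)$ tend to $0$ in $\rho$ and stay outside some $\tau$-neighbourhood of $0$. Then there are a subsequence $(z_n)_{n\ge0}$ and equicontinuous linear functionals $z_n^*$ on its closed span $Y$ which are biorthogonal to $(z_n)$ and separate the points of $Y$.*

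*Proof.* Let $\sigma$ be the supremum of the vector topologies weaker than $\tau$ in which $y_k\to0$. Then $\rho\subset\sigma\subset\tau$, and $y_k\to0$ in $\sigma$. Take a base $(V_j)$ of balanced open $\tau$-neighbourhoods of $0$ with $V_{j+1}+V_{j+1}\subset V_j$. Let $W_j$ be the $\sigma$-closure of $V_j$. The sets $W_j$ form a base at $0$ for a vector topology $\beta$ with $\sigma\subset\beta\subset\tau$.

Suppose that $y_k\to0$ in $\beta$. Then $\beta=\sigma$, so every $W_j$ is a $\sigma$-neighbourhood. Given $x\in W_{j+1}$, we can therefore choose $x_i\in V_i$, $i>j$, successively, so that
$$x-\sum_{j<i\le m}x_i\in W_{m+1}\qquad(m>j).$$
By completeness, $\sum x_i$ converges in $\tau$ to a point of $\operatorname{cl}(V_j)$. It converges to $x$ in the Hausdorff topology $\sigma$. Thus $W_{j+1}\subset\operatorname{cl}(V_j)$ for all $j$. This means $\sigma=\tau$, a contradiction.

Passing to a subsequence, we may now assume that $y_k\notin W_j$ for all $k$ and a fixed $j$. The set $O=W_{j+2}+V_{j+2}$ is $\tau$-open, contains $W_{j+2}$, and satisfies $O-O\subset W_j$.

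Put $z_0=y_0$ and $H_0=X$. Once $z_0,\dots,z_n$ and $H_n$ are chosen, consider the compact set
$$K_n=\Big\{\sum_{i\le n}\alpha_iz_i:|\alpha_i|\le1\Big\}\setminus O.$$
It misses the $\sigma$-closed set $W_{j+2}$, so $K_n+G_n$ misses $W_{j+2}$ for some $\sigma$-neighbourhood $G_n$ of $0$. Choose a balanced $\sigma$-neighbourhood $H_{n+1}$ of $0$, of $\rho$-diameter at most $1/(n+1)$, with $H_{n+1}+H_{n+1}\subset H_n\cap G_n$. Then choose a later term $z_{n+1}\in H_{n+1}$ of the sequence. By construction,
$$\sum_{n<i\le m}\alpha_iz_i\in H_n\cap G_n\qquad(|\alpha_i|\le1). \tag{3}$$

We claim that $\sum_{i\le m}\alpha_iz_i\in V_{j+2}$ implies $\max|\alpha_i|<1$. Otherwise, after division, we may assume that $\max|\alpha_i|=|\alpha_n|=1$. By (3) and the choice of the sets $G_i$, all partial sums lie in $O$. Hence $\pm z_n\in O-O\subset W_j$, which is false. The claim shows that the $z_n$ are independent and that their coefficient functionals $z_n^*$ are equicontinuous. We extend these functionals to $Y$.

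Let $x\in Y$ be annihilated by all $z_n^*$, and let $x_m\to x$ with $x_m\in\operatorname{span}\{z_n\}$. By equicontinuity, $\sup_n|z_n^*(x_m)|\to0$. Together with (3), this gives $x_m\to0$ in $\rho$. So $x=0$. ∎

**Lemma 3.** *Let $X$ be an F-space and $\rho$ a weaker vector topology, not necessarily Hausdorff, with a countable base at $0$. Let $y_0,y_1,\dots$ stay outside some neighbourhood of $0$ in $X$, with $2^ky_k\to0$ in $\rho$. Then there are a closed cone $C$, a vector $c_0\in C\setminus\{0\}$ and vectors $b_n$ $(n\ge1)$ such that*
$$b_n\in c_0+C,\qquad b_n\to0\ \text{ in }\rho.$$
*There is also a continuous linear functional $g$ on the closed span of $C$ which is positive on $C\setminus\{0\}$ and satisfies $g(b_n)=1$. In particular, $C\cap\{g=1\}$ is a base of $C$.*

*If $\rho$ is Hausdorff, one can take $c_0=y_{k_0}$ and $b_n=2^ny_{k_n}$ with $k_n\ge n$. Otherwise one can take $b_n=c_0$ to be any nonzero vector lying in all $\rho$-neighbourhoods of $0$.*

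*Proof.* If $\rho$ is not Hausdorff, take the ray through such a vector. If $\rho$ is Hausdorff, apply Lemma 2. Put $h=\sum_{n\ge1}2^{-n}z_n^*$, which is continuous on $Y$, and
$$C=\{x\in Y:\ z_n^*(x)\ge0\ \ (n\ge1),\ \ z_0^*(x)+h(x)\ge0\}.$$
This closed cone contains $c_0=z_0$ and each $b_n-c_0$, where $b_n=2^nz_n$. Let $g=\frac12h+\frac12(z_0^*+h)$. Then $g(b_n)=1$ and $g\ge0$ on $C$. If $x\in C$ and $g(x)=0$, then all $z_n^*$ vanish at $x$, so $x=0$. ∎

**Lemma 4.** *Let $0\in\operatorname{conv}\{w_1,\dots,w_N\}$ and $Z=\{-\sum\theta_iw_i:0\le\theta_i\le1\}$. For every $z\in Z$ there is $i$ such that $z-w_i\in Z$.*

*Proof.* Write $z=-\sum\theta_iw_i$ and $\sum\beta_iw_i=0$, where the $\beta_i\ge0$ are not all zero. Replace $\theta$ by $\theta-s\beta$, with $s\ge0$ the largest number that keeps all coordinates nonnegative. This does not change $z$. Some coordinate is now $0$, and it can be raised to $1$. ∎

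**Theorem 2.** *Let $X$ be a quasi-Banach space and $\omega$ a gauge on $X$. The following are equivalent.*

(i) *Every series $\sum v_n$ in $X$ with $\sum\omega(v_n)<\infty$ converges.*

(ii) *For every closed cone $C$, every base $B$ of $C$ and every compact set $A$,*
$$E(A,C)\subset\operatorname{cl}(P_\omega(A,B)).$$

(iii) *For every closed cone $C$ having a base and every nonempty compact convex set $A$, there is a base $B$ of $C$ with $P_\omega(A,B)\ne\emptyset$.*

*Proof.* Let $\|\cdot\|$ be an $r$-norm defining the topology.

(i) ⇒ (ii). The function
$$q(x)=\inf\Big\{\sum_{i=1}^N\omega(v_i):\ N\ge1,\ x=\sum_{i=1}^Nv_i\Big\} \tag{4}$$
is an F-seminorm, and $q\le\omega$. It defines the topology. Otherwise there would be vectors $x_n$ with $q(x_n)<2^{-n}$ and $\inf\|x_n\|>0$. Listing their decompositions one after another would give a divergent series with $\sum\omega(v_i)<\infty$. Since $P_q(A,B)\subset P_\omega(A,B)$, Theorem 1 gives (ii).

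(ii) ⇒ (iii) holds because $E(A,C)\ne\emptyset$.

(iii) ⇒ (i). Assume that (i) fails. We construct in turn a weaker topology, a cone and a set.

For $\delta>0$, call a finite family of pairs $(t_i,u_i)\in(0,\infty)\times X$ a *$\delta$-system* if
$$\omega(u_i)\le\delta t_i,\qquad \sum t_i\le\delta,\qquad \Big\|\sum\theta_iu_i\Big\|\le\delta\quad\text{whenever }|\theta_i|\le1. \tag{5}$$
Let $D_\delta$ be the union of the sets $\operatorname{conv}\{u_i/t_i\}$ over all $\delta$-systems. These sets increase with $\delta$, and they have the following properties.

- $D_\delta$ is balanced: multiply all $u_i$ by the same $\lambda\in[-1,1]$.
- $D_\delta$ contains a ball about $0$: the single pair $(\delta,\delta x)$ is a $\delta$-system when $x$ is small.
- $\lambda D_\delta\subset D_{\lambda\delta}$ for $\lambda\ge1$: divide all $t_i$ by $\lambda$.
- $\frac12(D_\delta+D_\delta)\subset D_{2^{1/r}\delta}$: two $\delta$-systems together form a $2^{1/r}\delta$-system.

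Hence the sets $D_\delta$ form a base at $0$ for a vector topology $\rho$, which is weaker than the given one and has a countable base at $0$.

We claim that every $D_\delta$ contains a vector of quasi-norm $1$. Take a divergent series with $\sum\omega(v_n)<\infty$. It is not Cauchy, so there is $\eta>0$ such that arbitrarily remote finite blocks have sums of quasi-norm at least $\eta$. We may assume that $\delta\le\eta$. Choose such a block $v_1,\dots,v_N$ (after renumbering) with $\sum\omega(v_i)<\delta^2$. Let $M\ge\eta$ be the maximum of $\|\sum\theta_iv_i\|$ over $\theta\in[-1,1]^N$, attained at $\theta^0$, and put
$$u_i=(\delta/M)\,\theta_i^0v_i.$$
Then $\|\sum u_i\|=\delta$, the last condition in (5) holds by maximality, and $\sum\omega(u_i)<\delta^2$. So we can choose $t_i>0$ with $\sum t_i=\delta$ and $\omega(u_i)\le\delta t_i$. The vector
$$\delta^{-1}\sum u_i=\sum(t_i/\delta)(u_i/t_i)$$
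lies in $D_\delta$ and has quasi-norm $1$, as claimed.

Choose $y_k\in D_{8^{-k}}$ with $\|y_k\|=1$. Then $2^ky_k\in D_{4^{-k}}$, and Lemma 3 applies. In the non-Hausdorff case we normalize $\|c_0\|=1$. In both cases we obtain a closed cone $C$ with a base, a vector $c_0\in C\setminus\{0\}$, and vectors
$$b_n\in(c_0+C)\cap D_{4^{-n}},\qquad\|b_n\|\le2^n.$$

For each $n$, choose a $4^{-n}$-system $(t_{n,i},u_{n,i})_i$ with $-b_n\in\operatorname{conv}\{u_{n,i}/t_{n,i}\}$, and put
$$w_{n,i}=t_{n,i}b_n+u_{n,i},\qquad Z_n=\Big\{-\sum_i\theta_iw_{n,i}:0\le\theta_i\le1\Big\}.$$
The vectors $w_{n,i}/t_{n,i}$ have $0$ in their convex hull, and hence so do the vectors $w_{n,i}$. By (5), every $z\in Z_n$ satisfies
$$\|z\|^r\le(4^{-n}2^n)^r+4^{-nr}\le2\cdot2^{-nr}.$$
Thus $\sum z_n$ converges uniformly on the compact product $\prod Z_n$. The set $A$ of all such sums is therefore nonempty, compact and convex.

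Let $B$ be any base of $C$, and suppose that $x\in A$ satisfies (1). Choose $s\in(0,1]$ with $c_0\in sB^+$. Then $b_n\in sB^+$ for all $n$. For each $n$, Lemma 4 applied to the $n$-th summand of $x$ gives an index $i$ with $y=x-w_{n,i}\in A$. Take $t=st_{n,i}\le1$ and $c=t_{n,i}b_n\in tB^+$ in (1). We get
$$\delta st_{n,i}\le\omega(y-x+c)=\omega(u_{n,i})\le4^{-n}t_{n,i}.$$
So $\delta s\le4^{-n}$ for all $n$, which is impossible. Hence (iii) fails. ∎

**Corollary.** *Let $X$ be a quasi-Banach space, $0<p\le1$, and $\omega=\|\cdot\|^p$. Then each of (ii) and (iii) holds if and only if $X$ is $p$-convex.*

*Proof.* A $p$-convex space satisfies (i). Conversely, under (i) the function (4) defines the topology and is homogeneous of degree $p$. So $q^{1/p}$ is an equivalent $p$-norm. ∎

Theorem 2 also covers gauges finer than powers. For example, the space $L^{1,\infty}[0,1]$ is not locally convex, so density fails there for $\omega(x)=\|x\|$. By the inequality of Stein and Weiss [8], this space satisfies (i) for $\omega(x)=\|x\|\log(e+1/\|x\|)$. Hence density holds with this logarithmic correction.

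We turn to the classical notions. Borwein's notion mentions neither functionals nor convex neighbourhoods, so one might expect it to survive the loss of local convexity. The next lemma is the reason that it does not.

**Lemma 5.** *Let $Y$ be a separable F-space and $W$ a neighbourhood of $0$. There is a compact convex set $K$, with $0\in K\subset W$, having the following property. Let $S\subset Y$ be nonempty and convex, let $C\subset Y$ be a nonzero cone, and put $A=K+S$. Then every point of $\operatorname{Bo}E(A,C)$ minimizes over $A$ some $f\in Y^*$ that is positive on $C\setminus\{0\}$.*

*Proof.* Let $q$ be an F-norm with $\{q\le\varepsilon\}\subset W$. Choose vectors $v_n$ with dense span and $\sum q(v_n)\le\varepsilon$. Define $T:\ell^2\to Y$ by $Th=\sum h_nv_n$, and let $K$ be the image of the closed unit ball. The series converges uniformly on that ball, which is compact for coordinatewise convergence. So $K$ is compact, and $K\subset W$.

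Let $x=Th+s\in A$, with $h$ in the ball and $s\in S$. Put $L=\operatorname{cl}(\operatorname{cone}(A-x))$, a closed convex cone. If $h=0$, then $L=Y$.

If $h\ne0$, then $L$ contains $Tk$ whenever $\langle k,h\rangle<0$. Hence it contains $-Th$ and the closed subspace $M=\operatorname{cl}(T(h^\perp))$. The subspace $M+\mathbb R\,Th$ is closed and dense, so it equals $Y$. Therefore $L$ is either $Y$ or a half-space $\{f\ge0\}$ with closed boundary $M$. In the latter case $f\in Y^*$.

If $L\cap(-C)=\{0\}$, the half-space case occurs and $f$ is positive on $C\setminus\{0\}$. Since $A-x\subset L$, the point $x$ minimizes $f$ over $A$. ∎

**Theorem 3.** *For a metrizable topological vector space $X$, the following are equivalent.*

(i) *$X$ is locally convex.*

(ii) *$E(A,C)\subset\operatorname{cl}(\operatorname{Prop}E(A,C))$ for every closed cone $C$ with a base and every compact set $A$.*

(iii) *The same inclusion holds for every closed cone with a bounded base and every weakly compact set.*

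(iv) *$E(A,C)\subset\operatorname{cl}(\operatorname{Ps}E(A,C))$ for every closed cone $C$ with a base and every compact convex set $A$.*

*If $X$ is complete, they are also equivalent to*

(v) *$\operatorname{Bo}E(A,C)\ne\emptyset$ for every closed cone $C$ with a base and every nonempty compact convex set $A$.*

*Moreover, if $X$ is complete, is not locally convex, and has $X^*\ne\{0\}$, then there are a closed cone $C$ with $C^\sharp\ne\emptyset$ and a compact convex set $A$ such that $E(A,C)\not\subset\operatorname{cl}(\operatorname{Bo}E(A,C))$.*

*Proof.* The implications from (i) to (ii), (iii) and (iv) are Theorems 1, 2 and 3(i) of [1]. Also (iv) implies (v).

Assume now that $X$ is not locally convex. Let $(V_k)$ be a decreasing base of balanced neighbourhoods of $0$. The sets $\operatorname{conv}(V_k)$ define a strictly weaker vector topology, the *convex hull topology* $\rho$, for which every $f\in X^*$ is still continuous. Choose a neighbourhood $V$ of $0$ that is not a $\rho$-neighbourhood, and vectors
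$$y_k\notin V,\qquad 2^ky_k\in\operatorname{conv}(V_k). \tag{6}$$

*Failure of (ii) and (iv).* It suffices to find a closed cone $C$ with a base, a vector $c_0\in C\setminus\{0\}$, and a weakly null sequence $b_n\in c_0+C$. Indeed, every $f\in X^*$ that is nonnegative on $C$ then vanishes at $c_0$. So $C^\sharp=\emptyset$, and both statements fail for $A=\{0\}$.

Let $\hat X$ be the completion of $X$. If its convex hull topology is Hausdorff, apply Lemma 3 in $\hat X$ to the vectors (6). The resulting $c_0$ and $b_n$ lie in $X$, and we intersect the cone and its base with $X$.

Otherwise some $z\in\hat X\setminus\{0\}$ is annihilated by all continuous functionals. If $z\in X$, take the ray through $z$. If $z\notin X$, fix $c_0\in X\setminus\{0\}$. The segment $[c_0,z-c_0]$ does not contain $0$. Choose $b_n\in X$ with $\sum q(b_n-z)$ small, where $q$ is an F-norm on $\hat X$. Then
$$\hat B=[c_0,z-c_0]+\Big\{\sum\alpha_n(b_n-z):|\alpha_n|\le1\Big\}$$
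is compact and convex and does not contain $0$. Hence $\operatorname{cone}(\hat B)$ is closed. The cone $C=X\cap\operatorname{cone}(\hat B)$ has the base $X\cap\hat B$ and contains $c_0$ and all $b_n-c_0$. Also $b_n\to z$, so $(b_n)$ is weakly null.

*Failure of (iii).* If $X^*$ annihilates some $e\ne0$, take the ray through $e$ and $A=\{0\}$. Otherwise $\rho$ is Hausdorff. Fix $e\ne0$, and put
$$C=\mathbb R_+e,\qquad a_k=y_k-2^{-k}e,\qquad A=\{0\}\cup\{a_k:k\ge k_0\}.$$
The set $A$ is weakly compact, since $a_k\to0$ in $\rho$. By (6), if $k_0$ is large, then $0$ is isolated in $A$ for the original topology and no $a_k$ in $A$ lies in $\mathbb Re$. In particular, $0\in E(A,C)$.

Let $K\neq X$ be a closed cone with $e\in\operatorname{int}(K)$. Since $\operatorname{int}(K)$ is open and convex, it is $\rho$-open. Hence $-2^ka_k=e-2^ky_k\in\operatorname{int}(K)$ for large $k$. Then $a_k\in-K$, while $a_k\notin K$ because $0\notin\operatorname{int}(K)$. So $0\notin E(A,K)$, and the isolated efficient point $0$ is not proper.

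*Failure of (v).* Let $X$ be complete. Each relation in (6) involves finitely many vectors of $V_k$. The closed span $Y$ of all these vectors is separable and not locally convex. Apply Lemma 3 in $Y$, with the convex hull topology of $Y$. As above, no element of $Y^*$ is positive on $C\setminus\{0\}$ for the resulting cone $C$. By Lemma 5 with $S=\{0\}$, we have $\operatorname{Bo}E(K,C)=\emptyset$. This set is the same whether it is computed in $Y$ or in $X$.

*The last assertion.* Take $f\in X^*$ and $e\in X$ with $f(e)=1$. Since $X$ is isomorphic to $\ker f\times\mathbb R$, the space $\ker f$ is not locally convex. As in the preceding step, choose a separable closed subspace $Y_0\subset\ker f$ that is not locally convex. Let $C_0$, $g$ and $b_n$ be given by Lemma 3 in $Y_0$, with its convex hull topology. Put
$$Y=Y_0+\mathbb Re,\qquad C=\{c+g(c)e:c\in C_0\}.$$
The cone $C$ is closed, $f\in C^\sharp$, and $e\notin C$. The vectors $b_n+e\in C$ converge to $e$ in the weak topology of $Y$.

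Choose $c_1\in C\setminus\{0\}$ so small that $d=e+c_1\notin C$. Every $h\in Y^*$ that is positive on $C\setminus\{0\}$ satisfies $h(e)\ge0$, and therefore $h(d)>0$. Take $K\subset Y$ from Lemma 5, so small that $d\notin C+K$, and put $A=K+[-d,0]$. By Lemma 5,
$$\operatorname{Bo}E(A,C)\subset K-d.$$
Since $0\in A$, some efficient point of $A$ lies in $-C$. It does not belong to the compact set $K-d$, because $d\notin C+K$. ∎

As an application, we consider $L^p(\mu)$ for an arbitrary measure $\mu$ and $0<p<1$. Let $C$ be the cone of nonnegative functions, and put $q(x)=\|x\|^p=\int|x|^p\,d\mu$. By the reverse Minkowski inequality,
$$B=B^+=\{c\in C:\|c\|\ge1\}$$
is convex. So it is a base of $C$, even when the dual space is $\{0\}$. The following lemma will take the place of compactness.

**Lemma 6.** *Let $K_1\supset K_2\supset\cdots$ be nonempty bounded convex subsets of $C$, and let $m=\lim_n\sup_{K_n}q$. Every sequence $g_n\in K_n$ with $q(g_n)\to m$ converges in $L^p(\mu)$.*

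*Proof.* Estimating the second derivative of $t^p$, we have for $a,b\ge0$
$$\Big(\frac{a+b}2\Big)^p-\frac{a^p+b^p}2\ \ge\ \frac{p(1-p)}8\,(a-b)^2(a+b)^{p-2},$$
where the right side is $0$ if $a=b=0$. For $k>n$ we have $(g_n+g_k)/2\in K_n$. Hence
$$J_{n,k}=\int(g_n-g_k)^2(g_n+g_k)^{p-2}\,d\mu\to0\qquad(k>n\to\infty).$$
Hölder's inequality gives $q(g_n-g_k)\le J_{n,k}^{p/2}\,q(g_n+g_k)^{1-p/2}$. So $(g_n)$ is Cauchy. ∎

**Theorem 4.** *Let $0<p<1$, let $C$ be the positive cone of $L^p(\mu)$, and let $A\subset L^p(\mu)$ be nonempty, closed, bounded and convex. Then $E(A,C)\ne\emptyset$. Every efficient point is a limit of efficient points $x$ for which there is a constant $L=L(x)$ with*
$$\|(x-y)^+\|\le L\,\|(y-x)^+\|^p\qquad\text{for all }y\in A. \tag{7}$$
*In $L^p[0,1]$ there is a nonempty compact convex set all of whose points are efficient, and none of whose points satisfies such an inequality with an exponent $\theta>p$.*

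*Proof.* Fix $y_0\in A$. By Lemma 6, $q$ attains its maximum on the closed set $(y_0-A)\cap C$ at some $g$. Then $y_0-g$ is efficient.

Let $x_0\in E(A,C)$ and $0<\varepsilon<1$. We claim that there is $\delta\in(0,\varepsilon^p)$ such that
$$y\in A,\quad c\in C,\quad q(y-x_0+c)\le2\delta\quad\Longrightarrow\quad\|c\|<\varepsilon. \tag{8}$$
Otherwise there are $y_n\in A$ and $c_n\in C$ with $\|c_n\|\ge\varepsilon$ and $q(y_n-x_0+c_n)\le2^{-n}$. Put $K_n=\operatorname{conv}\{c_j:j\ge n\}$. Every element of $K_n$ has the form $x_0-y+u$ with $y\in A$ and $q(u)\le2^{1-n}$. In particular, these sets are bounded. Lemma 6 gives $g_n\in K_n$ converging to some $g\in C$ with $q(g)\ge\varepsilon^p$. Since $A$ is closed, $x_0-g\in A$. This contradicts efficiency and proves (8).

By (8), Lemma 1 applies. If $s_k<1$, its part (b) gives $\|c_{k,m}\|\le s_k$, and then (a) gives
$$q(x_m-x_k)\le\delta s_k+s_k^p.$$
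So $(x_k)$ converges to a point $x\in A$, which is $q$-proper by (c). By (a) with $k=0$ and (8), we have $q(x-x_0)\le\delta+\varepsilon^p\le2\varepsilon^p$. Taking $c=(x-y)^+$ in (1), we obtain, for some $\delta'>0$,
$$\|(y-x)^+\|^p\ge\delta'\min\{1,\|(x-y)^+\|\}\qquad(y\in A).$$
Since $A$ is bounded, (7) follows.

For the last assertion, divide $[0,1]$ into $N_n=2^{n^2}$ equal intervals $I_{n,i}$, $n\ge1$, and put
$$w_{n,i}=2^{-n}\big(N_n^{-1}-\mathbf 1_{I_{n,i}}\big).$$
Then $\sum_iw_{n,i}=0$. The associated set $Z_n$ of Lemma 4 consists of functions bounded by $2^{-n}$. Hence $A=\sum_nZ_n$ is compact and convex. All its points are bounded functions with integral $0$, so all are efficient.

Given $x\in A$ and $n$, Lemma 4 gives $y=x-w_{n,i}\in A$ for some $i$. We have
$$\|(x-y)^+\|\ge2^{-1/p}\,2^{-n}N_n^{-1},\qquad 0<\|(y-x)^+\|\le2^{-n}N_n^{-1/p}.$$
For $\theta>p$, the quotient $\|(x-y)^+\|/\|(y-x)^+\|^\theta$ is therefore at least $2^{-1/p}2^{-n(1-\theta)}N_n^{\theta/p-1}$, which tends to infinity. ∎

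## Concluding remarks

Density theorems in topological vector spaces were given by Makarov and Rachkovski [9] and by Zheng [10]. They rely on strictly positive continuous functionals. In particular, [9] treats weakly closed cones admitting such a functional, and shows that weak closedness cannot be omitted for Henig's notion. Theorem 1 applies to cones with no nonzero positive continuous functional, such as the positive cone of $L^p[0,1]$, $0<p<1$. For recent results in normed spaces, see García-Castaño and Melguizo-Padial [11].

Theorem 3 is related to Kalton's theorem [12] that an F-space with the Hahn–Banach extension property is locally convex. For complete spaces, the equivalence of (i) and (ii) is close to a combination of that theorem with [9], once a closed cone with a base has been put in place of a subspace. The incomplete case and the assertions about Borwein's notion need the further arguments given above. The cone in Lemma 3 meets each of its rays' hyperplane section $\{g=1\}$ in exactly one point. So Theorem 2 and the complete case of Theorem 3 remain true if bases are required to give unique representations.

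The iteration in Lemma 1 is of the Bishop–Phelps–Ekeland type; compare Brézis and Browder [13]. The strong selection of Lemma 2 and its proof by a maximal topology follow Kalton and Shapiro [7]. Summability conditions such as (i) of Theorem 2 belong to Turpin's theory of generalized convexity [14]. Inequality (7) is a Hölder version of Geoffrion's bounded trade-offs [15]. Proper efficiency of higher order was introduced in finite dimensions by Ginchev, Guerraggio and Rocca [16].

Lemma 6 adapts the convex combination argument of Delbaen and Schachermayer [17, Lemma A1.1]. Kardaras [18] proved a density theorem of a different kind, for numéraires in convex sets of nonnegative random variables. Theorem 4 may also be compared with the example of Daniilidis, De Bernardi and Miglierina [19], in which norm density of positively supported points fails for a closed bounded convex subset of $\ell^2$ with the natural order.

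The implication (i) ⇒ (ii) of Theorem 2 holds, with the same proof, in every F-space. Our proof of the converse for a general gauge uses local boundedness, and we do not know whether this assumption can be removed.
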